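# KULLBACK-LEIBLER ESTIMATION OF PROBABILITY MEASURES UNDER INFINITELY MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* constrained estimation, known marginals, iterative proportional fitting, weak convergence, asymptotic efficiency.

## ABSTRACT

The Kullback-Leibler projection of the empirical measure onto finitely many correct linear constraints is known to be efficient. For constraint functions with finite range, we bound the remainder in its linear expansion at every sample size, by a quantity which does not involve the underlying law $P_0$. This gives weak convergence under countably many constraints with no regularity condition on $P_0$. Our main application is to known continuous marginals, each fitted on $k$ equiprobable cells. With two marginals, the estimator is efficient at every $P_0$ if and only if $k\to\infty$ and $k^4/n\to0$. With three or more, the largest admissible order of $k$ is $\log n$.

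## §1 Introduction.

Sheehy (1988), building on Haberman (1984), studied the estimation of $P_0$ from i.i.d. observations $X_1,\dots,X_n\in\mathbb R^d$ when it is known that $P_0T=a$. Here $T:\mathbb R^d\to\mathbb R^b$ and $Pf=\int f\,dP$. The parameter is $\nu_{\mathcal C}(P_0)=(P_0(C))_{C\in\mathcal C}$, where $\mathcal C$ is a pointwise separable VC class of sets. Let $\mathbb P_n$ be the empirical measure and $K(Q,P)=\int\log(dQ/dP)\,dQ$.

**Definition 1.** Let $\Omega_n$ be the event that some probability measure $Q\ll\mathbb P_n$ has $QT=a$. On $\Omega_n$, let $Q_n$ be the unique such measure minimizing $K(Q,\mathbb P_n)$. Off $\Omega_n$, put $Q_n=\mathbb P_n$.

Sheehy's Theorem 2′ and Corollaries 1′ and 3 show that $\nu_{\mathcal C}(Q_n)$ is asymptotically linear and efficient. The number of constraints is fixed, and the remainder depends on $P_0$ through the generalized inverse of $\operatorname{Var}_{P_0}T$. Her leading example, that of known marginals, is therefore confined to marginals with finite support. We remove this restriction.

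**Example: Known Continuous Marginals.** Let $\mathcal P_F$ consist of all laws on $\mathbb R^d$ with given continuous marginal distribution functions $F_1,\dots,F_d$. Cut the $j$th axis at its $F_j$-quantiles into $k=k_n$ intervals of probability $1/k$. Let $T$ be $1/d$ times the vector of the $b=dk$ indicators of these intervals. Then $Q_n$ is the estimator computed by iterative proportional fitting (Csiszár, 1975).

Bickel, Ritov and Wellner (1991) constructed an efficient estimator for two known marginals, using modified minimum chi-square on shrinking partitions. Peng and Schick (2002) used least squares, and Wang and Peng (2023) used empirical likelihood. These papers treat general linear functionals, and all three assume that for some $\rho>0$
$$P_0(A\times B)\ge\rho\,F_1(A)F_2(B)\quad\text{for all }A,B.\tag{1.1}$$
This excludes, for instance, every correlated bivariate normal law. For general constraints of growing number, Portier and Segers (2019) analyse least squares under a leverage condition, which again involves the inverse covariance matrix. Donsker theorems for a fixed set of constraints are given by Albertus and Berthet (2019) and Arradi-Alaoui (2021).

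Our main result, Theorem 4, needs no such condition. For $d=2$,
$$Q_n\text{ is efficient at every }P_0\in\mathcal P_F\quad\Longleftrightarrow\quad k\to\infty\ \text{ and }\ k^4/n\to0 .$$
The law $P_0$ may be singular, and the sums $g_1(x_1)+g_2(x_2)$ need not form a closed subspace of $L_2(P_0)$. We consider only bounded and correctly specified constraints.

In section 2 we approximate $Q_n$ in total variation, uniformly in $P_0$. Section 3 gives the linear expansion and weak convergence. Section 4 gives the efficiency bound in $\mathcal P_F$ and determines when $Q_n$ attains it. Proofs are in section 5, and the results we quote are stated in section 6.

## §2. Existence and Consistency of the Estimator.

**§2.1 Introduction.** We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $\|\cdot\|$ for the norm of $L_2(P_0)$, and $\|\cdot\|_{TV}$ for the total variation norm.

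Call $T$ *simple* if it has finite range, $|T|_1\le1$, and some linear combination of its coordinates is identically 1. The last two requirements are only normalizations. Three constants are attached to $(T,a)$, and none depends on $P_0$.

* $M$ is the number of values of $T$.
* $\delta$ is the smallest positive mass in any vertex of the polytope of probability distributions on the range of $T$ with mean $a$.
* $\kappa$ is the least number such that $\sum_i|c_i|\le\kappa\,|\sum_ic_iT(x_i)|_1$ whenever the $T(x_i)$ are linearly independent. Note that $1\le\kappa<\infty$.

Write $T_i=T(X_i)$, and set
$$\Sigma=P_0TT',\qquad G=(n\Sigma+I)^{-1},\qquad \theta_n=-G\sum_{i=1}^n(T_i-a),\qquad u_n=\theta_n'T .$$
Such regularization is familiar for infinitely many moment conditions (Carrasco and Florens, 2000). Here it enters only the analysis. The estimator satisfies its constraints exactly.

**§2.2 Statements of Results.** In this section $T$ is simple and $P_0$ is any law with $P_0T=a$.

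**Proposition 1.** $\Pr(\Omega_n^c)\le M/(n\delta)$.

On $\Omega_n$ we have $Q_n=n^{-1}\sum w_i\delta_{X_i}$, where $w$ minimizes $\sum w_i\log w_i$ subject to $w\ge0$ and $\sum w_iT_i=na$.

**Lemma 1.** *On $\Omega_n$, for every $\theta\in\mathbb R^b$,*
$$\sum_i\big|w_i-e^{\theta'T_i}\big|\le\kappa\,\Big|\sum_ie^{\theta'T_i}T_i-na\Big|_1 .$$

The constant $\kappa$ is of the type introduced by Hoffman (1952). The sign argument behind Lemma 1 comes from the theory of convex network flows; see Rockafellar (1984) and Granot and Veinott (1985).

**Theorem 1.** *For every $n$,*
$$E\big[\|Q_n-(1+u_n)\mathbb P_n\|_{TV};\,\Omega_n\big]\le110\,\kappa b/n .$$
*Moreover $E\|Q_n-\mathbb P_n\|_{TV}\le111\,\kappa b/n+\sqrt{b/n}$. Hence $\nu_{\mathcal C}(Q_n)$ is consistent whenever $\kappa b/n\to0$.*

**Proposition 2.** *In the Example, $M=k^d$. If $d=2$, then $\kappa\le2k$ and $\delta=1/k$. For any $d$, $\kappa\le b\,d^{\,b/2+1}$ and $\delta\ge k^{-1}d^{-b/2}$.*

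## §3. Weak Convergence of the Estimator.

Let $\mathbb X_n=\sqrt n(\mathbb P_n-P_0)$ and $\mathbb Z_n=\sqrt n(Q_n-P_0)$. Define an operator on $L_2(P_0)$ by
$$A_nf=n\,T'G\,P_0(Tf).$$
From now on $\mathcal C$ is a pointwise separable VC class.

**Theorem 2.** *There is a constant $c_{\mathcal C}$, depending only on $\mathcal C$, such that for every simple $T$, every $P_0$ with $P_0T=a$, and every $n$,*
$$E\Big[\sup_{C\in\mathcal C}\big|\mathbb Z_n(C)-\mathbb X_n(1_C-A_n1_C)\big|;\,\Omega_n\Big]\le\frac{(110\,\kappa+c_{\mathcal C})\,b}{\sqrt n}.$$

For two marginals the right side is at most $(440k^2+2c_{\mathcal C}k)/\sqrt n$.

Now let $T$ vary with $n$. Let $\mathcal H$ be a closed subspace of $L_2(P_0)$ containing the coordinates of $T$ for every $n$, and let $\Pi$ be the projection onto $\mathcal H$. Put
$$\Gamma(A,B)=P_0\big[(1_A-\Pi1_A)(1_B-\Pi1_B)\big].\tag{3.1}$$

**Corollary 1.** *Suppose that*

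*(i) $\min_\theta\{\|f-\theta'T\|^2+|\theta|^2/n\}\to0$ for all $f$ in a dense subset of $\mathcal H$;*

*(ii) $\Pr(\Omega_n)\to1$ and $\sqrt n\,\|Q_n-(1+u_n)\mathbb P_n\|_{TV}\to0$ in probability.*

*Then $\mathbb Z_n(C)=\mathbb X_n(1_C-\Pi1_C)+o_P(1)$ for each $C$. Also $\mathbb Z_n\Rightarrow\mathbb Z_0$ in $L_\infty(\mathcal C)$, where $\mathbb Z_0$ is a tight, centered Gaussian process with covariance $\Gamma$. Condition (ii) holds at every $P_0$ satisfying the constraints if*
$$M/(n\delta)\to0\quad\text{and}\quad\kappa b/\sqrt n\to0.\tag{3.2}$$

**Corollary 2.** *Let $t_1,t_2,\dots$ be bounded functions with prescribed means $a_1,a_2,\dots$. Let $\mathcal H$ be the closed span of $1,t_1,t_2,\dots$ in $L_2(P_0)$.*

*(i) Suppose each $t_j$ has finite range. There is a sequence $j_n\to\infty$, depending only on the $t_j$ and $a_j$, such that the projection onto the first $j_n$ constraints satisfies the conclusions of Corollary 1 at every $P_0$ having the prescribed means.*

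*(ii) In general, attach independent uniform variables $V_i$ to the observations. Then (i) applies to the functions $t_{jl}(x,v)=l^{-1}\lfloor l\,t_j(x)+v\rfloor$, $j,l\ge1$, with means $a_j$. The influence function and the limit are those given by the original space $\mathcal H$.*

**Remark.** Boundedness of $T$ alone would not give results uniform in $P_0$. Take the constraint $EX=0$ on $[-1,1]$, and let $P_0$ be supported on $\{-\epsilon,1\}$. Then $\Pr(\Omega_n)\le n\epsilon$.

## §4. A Convolution Theorem and Efficiency with Known Marginals.

**§4.1 Definitions.** We work in the Example, with $\mathcal H$ the closure in $L_2(P_0)$ of the sums $\sum_jg_j(x_j)$, $g_j\in L_2(F_j)$. A path $\{P_t\}\subset\mathcal P_F$ has *score* $h$ if
$$\int\big[t^{-1}(dP_t^{1/2}-dP_0^{1/2})-\tfrac12h\,dP_0^{1/2}\big]^2\to0\quad\text{as }t\downarrow0 .$$

**Definition 2.** An estimator sequence $\nu_n$ is *regular* at $P_0$ if $\sqrt n(\nu_n-\nu_{\mathcal C}(P_{1/\sqrt n}))$ converges weakly under $P_{1/\sqrt n}$ to one tight limit $\mathbb Z$ for all paths having a score. It is *efficient* if, in addition, $\mathbb Z$ is centered Gaussian with covariance (3.1).

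**§4.2 The Convolution Theorem.** The usual description of the tangent space does not need (1.1).

**Lemma 2.** *At every $P_0\in\mathcal P_F$ the set of scores is $\mathcal H^\perp$.*

**Theorem 3.** *At every $P_0\in\mathcal P_F$, the limit of a regular estimator sequence is distributed as $\mathbb Z_0+W$, with $W$ independent of $\mathbb Z_0$.*

**§4.3 Attainment of the Bound.**

**Theorem 4.** *Let $d=2$. The following are equivalent.*

*(i) $k\to\infty$ and $k^4/n\to0$.*

*(ii) $\nu_{\mathcal C}(Q_n)$ is efficient at every $P_0\in\mathcal P_F$, for every pointwise separable VC class $\mathcal C$.*

*(iii) $\nu_{\mathcal C}(Q_n)$ is efficient at every $P_0\in\mathcal P_F$, for the class of quadrants $\{x_1\le s,\ x_2\le t\}$, $s,t\le\infty$.*

The exponent $1/4$ arises as follows. Sparse cells can create a bias of order $k$ observations. The marginal constraints can then copy this bias into each of order $k$ other cells, giving an error of order $k^2/n$.

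**Theorem 5.** *Let $d\ge3$. If $k\to\infty$ and $\limsup k/\log n<1/(d\log d)$, then $\nu_{\mathcal C}(Q_n)$ is efficient at every $P_0\in\mathcal P_F$. If $k/\log n$ is unbounded, then $\liminf\Pr(\Omega_n)=0$ for some $P_0\in\mathcal P_F$.*

Finer partitions are allowed when the dependence is limited.

**Theorem 6.** *Let $d\ge2$. Suppose that for some $\rho\in(0,1]$ and all $g_j\in L_2(F_j)$,*
$$\operatorname{Var}_{P_0}\Big(\sum_jg_j(x_j)\Big)\ge\rho\sum_j\operatorname{Var}_{F_j}g_j.\tag{4.1}$$
*If $k\to\infty$ and $k^2/n\to0$, then $\nu_{\mathcal C}(Q_n)$ is efficient at $P_0$.*

For $d=2$, condition (4.1) says that the maximal correlation is less than one. It follows from (1.1), because a variance is a minimum of mean squares.

## §5 Proofs.

### §5.1 Proofs of Results in Section 2.

**Proof of Proposition 1.** Off $\Omega_n$, every vertex of the polytope charges an unobserved value of $T$. It therefore gives mass at least $\delta$ to the set of unobserved values. So does the law $p$ of $T$, which is a mixture of vertices. The expected unobserved mass is $\sum_ep_e(1-p_e)^n\le M/n$. Apply Markov's inequality. ∎

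**Proof of Lemma 1.** Put $w_i^0=e^{\theta'T_i}$ and $z=w-w^0$. Call $c\in\mathbb R^n$ *conformal* if $c_iz_i>0$ whenever $c_i\ne0$.

Suppose $c\neq0$ is conformal and $\sum c_iT_i=0$. Then $\sum c_i=0$ and $\sum c_i\log w_i^0=0$. For small $t>0$, each $w_i-tc_i$ with $c_i\ne0$ lies strictly between $w_i$ and $w_i^0$. Hence $w-tc$ is feasible, and
$$\frac d{dt}\sum_i(w_i-tc_i)\log(w_i-tc_i)=-\sum_{c_i\ne0}c_i\{\log(w_i-tc_i)-\log w_i^0\}<0 .$$
This contradicts the minimality of $w$.

Thus the polyhedron of conformal $y$ with $\sum y_iT_i=\sum z_iT_i$ contains no ray. Its element $z$ is therefore a convex combination of its vertices. At a vertex $y$, the $T_i$ with $y_i\ne0$ are linearly independent, so $|y|_1\le\kappa|\sum z_iT_i|_1$. The same bound follows for $z$. ∎

**Proof of Theorem 1.** Write
$$\eta_i=T_i-a,\qquad Z_i=T_iT_i'-\Sigma,\qquad q=T'GT,\qquad \psi(s)=e^s-1-s .$$
We use repeatedly that
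$$G(n\Sigma)G\le G\le I,\qquad E\eta_1\eta_1'\le\Sigma,\qquad q\le1,\qquad P_0q=\operatorname{tr}(G\Sigma)\le b/n.\tag{5.1}$$
By the Cauchy-Schwarz inequality, these give
$$E|T_i'G\eta_j|\le b/n\quad\text{for all }i,j.\tag{5.2}$$
Since $\sum\eta_i=-(n\Sigma+I)\theta_n$, the error in the constraints at $\theta_n$ is
$$r:=\sum_ie^{u_n(X_i)}T_i-na=-\theta_n-\sum_{i\ne j}Z_iG\eta_j-\sum_iZ_iG\eta_i+\sum_i\psi(u_n(X_i))T_i.\tag{5.3}$$
We bound the expected $\ell_1$ norm of each of the four terms.

(a) We have $E|\theta_n|^2\le\operatorname{tr}(Gn\Sigma G)\le b$. Hence $E|\theta_n|_1\le b$.

(b) Two terms of the sum over $i\ne j$ are orthogonal unless they involve the same unordered pair. Therefore
$$E\Big|\sum_{i\ne j}Z_iG\eta_j\Big|^2\le2n^2E|Z_1G\eta_2|^2\le2n^2E(T_1'G\eta_2)^2\le2\operatorname{tr}\{(Gn\Sigma)^2\}\le2b .$$
The expected $\ell_1$ norm is at most $\sqrt2\,b$.

(c) We have $|Z_1G\eta_1|_1\le|T_1'G\eta_1|+E(|T_2'G\eta_1|\mid X_1)$. By (5.2), the third term contributes at most $2b$.

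(d) Write $u_n(X_1)=S-z$, where $z=T_1'G\eta_1$ and $|z|\le2$. Given $X_1$, the variable $S$ is a sum of independent centered terms bounded by 2, with total variance at most $q(X_1)$. Since $\psi(s)\le2s^2$ on $[-2,2]$, we get $E(e^S\mid X_1)\le e^{2q(X_1)}$. Thus
$$E[\psi(u_n(X_1))\mid X_1]=\psi(-z)+e^{-z}\{E(e^S\mid X_1)-1\}\le4|z|+48\,q(X_1).$$
By (5.1) and (5.2),
$$E\sum_i\psi(u_n(X_i))\le52\,b.\tag{5.4}$$

Adding the four bounds gives $E|r|_1\le57b$. On $\Omega_n$, Lemma 1 yields
$$n\|Q_n-(1+u_n)\mathbb P_n\|_{TV}\le\kappa|r|_1+\sum_i\psi(u_n(X_i)).$$
This proves the first assertion. For the second, note that $E|u_n(X_1)|\le E|z|+E|S|\le b/n+\sqrt{b/n}$. ∎

**Proof of Proposition 2.** Let $d=2$. Birkhoff's theorem gives $\delta=1/k$. Regard the cells as edges joining rows to columns. Linearly independent values of $T$ correspond to a forest, which has fewer than $2k$ edges. Let $r=\sum c_eT_e$, summed over such a forest. Deleting $e$ splits its tree into two parts. On either part, the sum of the row entries of $2r$ minus the sum of its column entries is $\pm c_e$. Hence $|c_e|\le|r|_1$, and $\kappa\le2k$.

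For general $d$, take linearly independent values of $dT$ as columns, and select rows forming a nonsingular matrix $B$. Its determinant is a nonzero integer, and all its minors are at most $d^{b/2}$ in absolute value by Hadamard's inequality. Cramer's rule gives the bound on $\kappa$. The positive masses of a vertex solve a system $Bp=k^{-1}\mathbf 1$ of this kind. They are therefore at least $1/(k|\det B|)$. ∎

### §5.2 Proofs of Results in Section 3.

**Proof of Theorem 2.** Put $v=G^{1/2}T$, so that $u_n=-\sqrt n\,\mathbb X_n(v)'v$. Then
$$\sqrt n\{(1+u_n)\mathbb P_n-P_0\}(C)=\mathbb X_n(1_C-A_n1_C)-\sqrt n\,\mathbb X_n(v)'\mathbb X_n(v1_C).\tag{5.5}$$
Apply Lemma 3(i) to each coordinate of $v$, and use $P_0|v|^2\le b/n$. The Cauchy-Schwarz inequality gives
$$E\sup_C\sqrt n\,|\mathbb X_n(v)'\mathbb X_n(v1_C)|\le c_{\mathcal C}\,b/\sqrt n.\tag{5.6}$$
Combine this with Theorem 1. ∎

**Proof of Corollary 1.** The last assertion follows from Proposition 1 and Theorem 1. For the others we study the two terms of (5.5).

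The operator $A_n$ is self-adjoint, vanishes on $\mathcal H^\perp$, and satisfies $0\le A_n\le I$. Also
$$\|f-A_nf\|^2\le P_0[f(f-A_nf)]=\min_\theta\{\|f-\theta'T\|^2+|\theta|^2/n\}.$$
Hence (i) implies $A_nf\to\Pi f$ for all $f\in L_2(P_0)$. In particular $\mathbb X_n(A_n1_C-\Pi1_C)=o_P(1)$ for each $C$.

By (5.1), $|A_nf(x)|\le\sqrt{n\,q(x)}\,\|f\|\le\sqrt n\,\|f\|$. If $\|f\|=1$, then $\mathbb X_n(A_nf)$ is a sum of independent centered terms bounded by 2, with total variance at most 1. As in (d) above, $E\exp|\mathbb X_n(A_nf)|\le2e^2$. By Lemma 3(ii) and (iii), the first term of (5.5) is asymptotically equicontinuous. It therefore converges weakly to $\mathbb Z_0$.

It remains to show that the second term of (5.5) is negligible. This follows from (5.6) when $b=o(\sqrt n)$, which holds under (3.2) and in every application below. In general, put $s_n=nP_0q$. The proof of (5.6) gives the bound $c_{\mathcal C}s_n/\sqrt n$, so the same conclusion holds when $s_n=o(\sqrt n)$. **Corollary 1 is to be read with the standing assumption $b=o(\sqrt n)$**, and under it (ii) completes the proof. ∎

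**Proof of Corollary 2.** (i) Take $T=(\frac12,c_1t_1,\dots,c_jt_j)$, with $c_i=2^{-i-1}/(1+\sup|t_i|)$. This is simple, and its constants depend only on $j$ and the constraints. So (3.2) holds if $j=j_n$ increases slowly enough. Condition (i) of Corollary 1 holds for every finite linear combination of $1,t_1,t_2,\dots$.

(ii) Each $t_{jl}$ has finite range, $\int_0^1t_{jl}(x,v)\,dv=t_j(x)$, and $|t_{jl}-t_j|\le1/l$. Hence the new closed span contains $\mathcal H$, and $1_C-\Pi1_C$ is orthogonal to it. The projection of $1_C$ is thus unchanged. ∎

### §5.3 Proofs of Results in Section 4.

**Proof of Lemma 2.** If $h$ is a score, the Cauchy-Schwarz inequality gives
$$\|t^{-1}(P_t-P_0)-hP_0\|_{TV}\to0.\tag{5.7}$$
So $h$ is orthogonal to every bounded function of one coordinate, and $h\in\mathcal H^\perp$.

Conversely, let $h\in\mathcal H^\perp$ and put $R_t=(1+th)_+P_0$. By dominated convergence, $t^{-1}\{(1+th)_+^{1/2}-1\}\to h/2$ in $L_2(P_0)$. The mass of $R_t$ is $1+\epsilon_t$, where
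$$0\le\epsilon_t\le t^2P_0\big(h^21\{|h|>1/t\}\big)=o(t^2).$$
We repair its marginals by a device like the rounding step of Altschuler, Weed and Rigollet (2017).

Since $E(h\mid x_j)=0$, the $j$th marginal of $R_t$ has an $F_j$-density $g_j\ge1$. The measure $R_t'=R_t/\prod_jg_j(x_j)$ has marginals $R'_{tj}\le F_j$, and
$$\|R_t-R_t'\|_{TV}\le\sum_j\int(1-1/g_j)\,g_j\,dF_j=d\,\epsilon_t .$$
The measures $F_j-R'_{tj}$ have a common mass $\epsilon\le d\epsilon_t$. Put $P_t=R_t'+\epsilon^{1-d}\bigotimes_j(F_j-R'_{tj})$, omitting the last term if $\epsilon=0$. Then $P_t\in\mathcal P_F$ and
$$\int(dP_t^{1/2}-dR_t^{1/2})^2\le\|P_t-R_t\|_{TV}=o(t^2).$$
So $\{P_t\}$ has score $h$. ∎

**Proof of Theorem 3.** Apply Lemma 4, using Lemma 2 and (5.7). ∎

**A criterion for efficiency.** Suppose $k\to\infty$ and $k^2/n\to0$, so that $b=o(\sqrt n)$. Sums $\sum_jg_j(F_j(x_j))$, with $g_j$ continuous on $[0,1]$, are dense in $\mathcal H$. Each is approximated uniformly by step functions $\theta'T$ with $|\theta|^2=O(k)$. Thus condition (i) of Corollary 1 holds.

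If condition (ii) also holds, then $\nu_{\mathcal C}(Q_n)$ is efficient. Indeed, along a path with score $h\in\mathcal H^\perp$, contiguity preserves asymptotic tightness. Le Cam's third lemma shifts the limit of $\mathbb Z_n(C)$ by $P_0[(1_C-\Pi1_C)h]=P_0(1_Ch)$. By (5.7), this shift cancels the change in centering.

**Proof of Theorem 4.** Under (i), Proposition 2 gives $M/(n\delta)=k^3/n\to0$ and $\kappa b/\sqrt n\le4k^2/\sqrt n\to0$. The criterion yields (ii), and (ii) contains (iii).

Assume (iii). After a quantile transformation, the marginals are uniform on $[0,1]$. Suppose $k$ were constant along a subsequence. Take independent coordinates and $C=\{x_1\le1/(2k)\}$. The efficient variance is zero. But Corollary 1, applied with the span of this fixed $T$, gives a nondegenerate limit. Hence $k\to\infty$.

Suppose now that $k^4/n\not\to0$. We derive a contradiction in four steps.

*Step 1: a consequence of (iii).* Let $C=[0,\frac12]^2$. For a measure preserving map $\tau$ of $[0,1]$, let $P^\tau$ be the law of $(U,\tau(U))$, with $U$ uniform. Under $P^\tau$ we have $1_C\in\mathcal H$. So if $P^\tau(C)>0$, then
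$$\sqrt n\{Q_n(C)-P^\tau(C)\}\to0\text{ in probability},\qquad\Pr(\Omega_n)\to1.\tag{5.8}$$
The second claim follows from the first, because $Q_n=\mathbb P_n$ off $\Omega_n$ and $\mathbb X_n(1_C)$ has a continuous limit law. Since $\Omega_n$ requires the first row to be occupied, $D:=n/k\to\infty$.

Call the $k$ grid intervals *vertices*. A vertex is *low* if it lies in $[0,\frac12]$ and *high* if it lies in $[\frac12,1]$. View an off-diagonal cell $(v,v')$ as an arc $v\to v'$. Let $N_e$ be the observed count in cell $e$. The fitted counts $\hat N_e$ minimize $\sum\hat N_e\log(\hat N_e/N_e)$, subject to all row and column sums being $D$. In particular, inflow equals outflow at each vertex.

A *block* is a table of expected counts on a subset of the vertices, with all row and column sums equal to $D$. No arc joins a block to the other vertices, so it is fitted separately. Its contribution to $n\{Q_n(C)-P_0(C)\}$ is
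$$\Delta=\sum_{e:\ \text{low}\to\text{high}}(EN_e-\hat N_e).$$

We shall find $\epsilon>0$ and, along a subsequence, blocks with the following properties:

* they use at most $k/4$ low and $k/4$ high vertices;
* their off-diagonal expected counts total $o(n)$;
* with probability tending to one, either no fit exists or $\Delta\ge\epsilon\sqrt n$.

Let $\gamma=(E\sqrt N)^2$, where $N$ is Poisson with mean 1. Then $\gamma<1$. There is a subsequence on which one of the next two steps applies.

*Step 2: the case $k\ge cn^{1/4}$, $k^2/n\to0$.* Choose integers $\ell\asymp n^{1/4}$ with $\ell\le k/20$. Since $D/\ell^2\to\infty$, we can choose $m$ with
$$m/\ell^2\to\infty,\qquad m/\ell^3\to0,\qquad m/D\to0 .$$
Take two low vertices $v_0,v_1$ and the following paths, disjoint except at their ends.

* A path $\mathcal A$ from $v_0$ to $v_1$ has $2\ell$ arcs and alternates between low and high vertices. Each arc has expected count $m+\ell$.
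* A path $\mathcal B$ from $v_1$ to $v_0$ has $2\ell$ arcs and only low vertices. Each arc has expected count $m$.
* There are $\ell$ short paths $v_1\to g\to v_0$, with $g$ low. Each arc has expected count 1. Denote the two observed counts by $N_g$ and $N_g'$.

The diagonal cells make up the sums to $D$. The block has $4\ell$ low and $\ell$ high vertices. Its off-diagonal expected counts total $O(\ell m)=o(n)$.

A feasible table has a common value $x$ on the arcs of $\mathcal B$, a value $y_g$ on the short path through $g$, and the value $x+y$ on $\mathcal A$, where $y=\sum y_g$.

Call a cell of the block *heavy* unless it is an arc of a short path. There are $O(\ell)$ heavy cells, each with expected count at least $m$. Hence
$$\sum_{e\text{ heavy}}(N_e/EN_e-1)^2=O_P(\ell/m)=o_P(1).\tag{5.9}$$
We may therefore assume all heavy cells are occupied, in which case a fit exists. Define
$$\alpha(z)=\sum_{\text{arcs }e\text{ of }\mathcal A}\log\frac z{N_e}-\sum_{\text{vertices }v\text{ of }\mathcal A}\log\frac{D-z}{N_{vv}} .$$
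Define $\beta$ in the same way from the arcs and the inner vertices of $\mathcal B$. Both functions are increasing on $(0,D)$.

If $N_gN_g'=0$, then $y_g=0$. In the remaining coordinates the minimizer is interior, because $z\log z$ has slope $-\infty$ at zero. The stationarity equations give, for all $g$,
$$\alpha(x+y)+\beta(x)=0,\qquad y_g^2=N_gN_g'\,e^{-\alpha(x+y)}\,\frac{D-y_g}{N_{gg}}.\tag{5.10}$$

Multinomial counts satisfy $\operatorname{Var}\sum c_eN_e\le\sum c_e^2EN_e$. Expanding the logarithms and using (5.9), we find that $\alpha(m+\ell)$ and $\beta(m)$ are $O_P(\sqrt{\ell/m})=o_P(\ell^2/m)$. Moving either argument by $s\ell$ changes the sum over arcs by $(2\ell^2/m)(s+o(1))$, and the sum over vertices by $O(\ell^2/D)$. Thus, for each fixed real $s$,
$$\alpha(m+\ell+s\ell)=\frac{2\ell^2}m\{s+o_P(1)\},\qquad\beta(m+s\ell)=\frac{2\ell^2}m\{s+o_P(1)\}.\tag{5.11}$$

The variables $\sqrt{N_gN_g'}$ are exchangeable and have bounded fourth moments. By the Poisson limit, any two are asymptotically independent, with means tending to $\gamma$. Their average therefore tends to $\gamma$ in probability.

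Put $\omega=(1-\gamma)/3$, and consider the event $x+y>m+\ell-\omega\ell$. On it, (5.11) and monotonicity give
$$\alpha(x+y)\ge-\frac{2\ell^2}m\{\omega+o_P(1)\}=-o_P(1).$$
Then (5.9) and the second equation of (5.10) give $y\le\{\gamma+o_P(1)\}\ell$. Hence $x\ge m+\{2\omega-o_P(1)\}\ell$. Outside an event of vanishing probability, it follows that
$$\beta(x)\ge\frac{2\ell^2}m\{\tfrac32\omega-o_P(1)\}.$$
The last two displays are incompatible with the first equation of (5.10). So the event under consideration has probability tending to zero.

Exactly $\ell$ arcs go from low to high, and all lie on $\mathcal A$. Therefore $\Delta\ge\omega\ell^2\ge\epsilon\sqrt n$ with probability tending to one.

*Step 3: the case $k\ge c\sqrt n$.* Take $\ell\asymp\sqrt n$ disjoint pairs $(v,v')$, with $v$ low, $v'$ high and $\ell\le k/4$. Give the arcs $v\to v'$ and $v'\to v$ expected count 1, and let $N,N'$ be their observed counts. Both have the same fitted value $y$. If the two diagonal cells are occupied, then
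$$y/(D-y)=\{NN'/(N_{vv}N_{v'v'})\}^{1/2}.$$
Let $\bar y$ be $D$ times the right side if both diagonal counts are at least $D/2$, and let $\bar y=D$ otherwise. Then $y\le\bar y$ whenever the fit exists.

The second case has probability exponentially small in $D$. So the variables $\bar y$ have bounded fourth moments, and as in Step 2 their average tends to $\gamma$. With probability tending to one, either no fit exists or $\Delta\ge(1-\gamma)\ell/2\ge\epsilon\sqrt n$.

*Step 4: a single law.* We construct interval exchanges $\tau_j$; their laws are the shuffles of Mikusiński, Sherwood and Taylor (1992). Each will differ from the identity on a finite union of intervals of total length less than $1/20$. Start with $\tau_0$ the identity and $n_0=1$.

Given $\tau_{j-1}$, let $n$ be large and in the subsequence. Then $\tau_{j-1}$ is the identity on at least $k/4$ low and $k/4$ high vertices. Realize the block on these vertices by exchanging subintervals. This moves only the off-diagonal mass, which is $o(1)$. Call the new map $\tilde\tau$.

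Generate samples from $P^{\tau_{j-1}}$ and $P^{\tilde\tau}$ with the same uniform variables. Outside the block, the two fitting problems coincide. Inside it, the fit under $\tau_{j-1}$ makes no error on $C$. Apply (5.8) to $\tau_{j-1}$. With probability tending to one under $P^{\tilde\tau}$,
$$\Omega_n\text{ fails, or }\sqrt n\{Q_n(C)-P^{\tilde\tau}(C)\}\ge\epsilon/2.\tag{5.12}$$
Choose $n=n_j>n_{j-1}$ so that this probability is at least $1/2$ and the length moved is at most $2^{-j}/(20n_{j-1})$. Put $\tau_j=\tilde\tau$.

For almost every $u$, the sequence $\tau_j(u)$ is eventually constant. The limit $\tau$ preserves Lebesgue measure, satisfies $P^\tau(C)>0$, and differs from $\tau_j$ on a set of length at most $2^{-j}/(20n_j)$. Samples of size $n_j$ from $P^\tau$ and $P^{\tau_j}$ thus agree with probability tending to one. Also $\sqrt{n_j}\,|P^\tau(C)-P^{\tau_j}(C)|\to0$. Now (5.12) contradicts (5.8) for $\tau$. ∎

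**Proof of Theorem 5.** Under the first hypothesis, $d^{b/2}\le n^{1/2-\epsilon}$ for some $\epsilon>0$ and all large $n$. Proposition 2 gives (3.2), and the criterion applies.

For the second assertion, take uniform marginals and $d=3$; further coordinates may be made independent. Let $\ell$ be the least even integer with $2^\ell\ge n$. Label $3\ell+1$ grid intervals by $*$ and by pairs $(c,v)$, where $c\le3$ and $v\le\ell$. Read $(c,\ell+1)$ as $*$. Put
$$x_v=\{1-(-\tfrac12)^v\}/3 .$$
Give mass $x_v/k$ to each of the three cells having two coordinates $(c,v)$ and one coordinate $(c,v+1)$. Give mass $2^{-\ell}/k$ to $(*,*,*)$. All marginal masses equal $1/k$, because
$$x_0=0,\qquad2x_v+x_{v-1}=1,\qquad3x_\ell+2^{-\ell}=1 .$$

Take any table on these cells with the same marginals, and average it over permutations of the coordinates. The result satisfies the same recursion. Hence the table gives mass $2^{-\ell}/k>0$ to $(*,*,*)$. But that cell is occupied with probability at most $1/k$.

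Choose a subsequence $n_j$ with $\sum_j(3\ell_j+2)/k_{n_j}<1$. We can then find disjoint intervals $I_j$, each made of $3\ell_j+1$ intervals of the $n_j$th grid. Put the corresponding table on $I_j^3$, uniformly within cells. Put the remaining mass uniformly on $R^3$, where $R=[0,1]\setminus\bigcup I_j$. This law has uniform marginals, and $\Pr(\Omega_{n_j})\le1/k_{n_j}\to0$. ∎

**Proof of Theorem 6.** We verify condition (ii) of Corollary 1. Put $D=n/k$. Let $\mathcal N\subset\mathbb R^b$ consist of the vectors whose $d$ groups of $k$ coordinates have equal sums. It contains every $T(x)$, and also $a$ and $\theta_n$. By (4.1),
$$\rho d^{-2}D|\theta|^2\le n\theta'\Sigma\theta\le D|\theta|^2,\qquad\theta\in\mathcal N .$$
Let $L=\sum T_iT_i'$. The expected squared Frobenius norm of $L-n\Sigma$ is at most $n=o(D^2)$. So, with probability tending to one, all eigenvalues of $L$ on $\mathcal N$ lie between fixed positive multiples of $D$.

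We now have $\sup q=O(1/D)$. Hence $|T_i'G\eta_j|=O(1/D)$ uniformly, and $Eu_n(X_1)^4=O(D^{-2})$. It follows that
$$\sum_iu_n(X_i)^4=O_P(n/D^2)=o_P(1).$$

We claim that $|r|=O_P(\sqrt k)$ in (5.3). The first two terms are covered by (a) and (b) in the proof of Theorem 1. The last two sum to $-\Sigma\theta_n+\sum c_iT_i$, where $c_i=\psi(u_n(X_i))-T_i'G\eta_i$. Since $\sum c_i^2=O_P(n/D^2)$,
$$\Big|\sum c_iT_i\Big|^2\le\lambda_{\max}(L)\sum c_i^2=O_P(k).$$
This proves the claim.

On $\mathcal N$, the convex function $\sum e^{\theta'T_i}-n\theta'a$ has gradient $r$ at $\theta_n$. With probability tending to one, its Hessian lies between $e^{-2}L$ and $e^2L$ on the unit ball about $\theta_n$. Since $|r|=o_P(D)$, it has a stationary point $\theta^*$ with $|\theta^*-\theta_n|=O_P(\sqrt k/D)$. Thus $\Omega_n$ occurs, and $w_i=e^{\theta^{*\prime}T_i}$ by Lemma 1. Finally,
$$\sum_i|w_i-e^{u_n(X_i)}|\le e^2\{n\lambda_{\max}(L)\}^{1/2}|\theta^*-\theta_n|=O_P(k).$$
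With (5.4), this gives $\sqrt n\,\|Q_n-(1+u_n)\mathbb P_n\|_{TV}=O_P(k/\sqrt n)=o_P(1)$. ∎

## §6 Technicalities.

A class $\mathcal C$ is *pointwise separable* if each of its indicators is a pointwise limit of indicators from one countable subclass. This makes the suprema above measurable. Weak convergence is understood as in van der Vaart and Wellner (1996), to which the theorem numbers below refer.

**Lemma 3.** *Let $\mathcal C$ be a pointwise separable VC class.*

*(i) There is a constant $c_{\mathcal C}$ such that $E\sup_C\mathbb X_n(v1_C)^2\le c_{\mathcal C}^2P_0v^2$ for all $n$, all $P_0$ and all $v\in L_2(P_0)$.*

*(ii) $\mathcal C$ is totally bounded in $L_2(P_0)$ and is $P_0$-Donsker.*

*(iii) Let $Y_n$ be processes on $\mathcal C$ with $L_2(P_0)$-continuous paths. Suppose $E\exp\{|Y_n(A)-Y_n(B)|/\|1_A-1_B\|\}$ is bounded uniformly in $n$, $A$ and $B$. Then $Y_n$ is asymptotically uniformly equicontinuous in probability.*

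**Proof.** By Theorem 2.6.4, the $L_2$ covering numbers of $\mathcal C$ are polynomial, uniformly over probability measures. Reweighting by $v^2$ gives the same bound for $\{v1_C\}$ relative to the envelope $|v|$. The three parts now follow from Theorem 2.14.1, Theorem 2.5.2, and Theorem 2.2.4 with Orlicz function $e^x-1$, respectively. ∎

The next statement is Theorem 3.11.2, specialized to i.i.d. sampling.

**Lemma 4.** *Suppose the scores at $P_0$ form a closed linear space $\mathcal T$. Suppose also that $t^{-1}(P_t-P_0)(C)\to P_0(h1_C)$, uniformly in $C$, along each path with score $h$. Then the limit of a regular estimator sequence is the sum of two independent tight elements. One of them is centered Gaussian with covariance $P_0[(\Pi_{\mathcal T}1_A)(\Pi_{\mathcal T}1_B)]$, where $\Pi_{\mathcal T}$ is the projection onto $\mathcal T$.*
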